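\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bU}{\mathbf U}

\numberwithin{equation}{section}

\title[Exact distribution steering in discrete time]{Exact distribution steering in discrete time\\ without pointwise controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{distribution steering, discrete time, Markov policy, Lie brackets, Lagrange multiplier}
\subjclass[2020]{93B05, 93C55, 49Q22, 49K45}

\begin{document}

\begin{abstract}
We study exact steering between positive continuous densities for smooth invertible discrete-time systems with an open convex control set. We assume a bracket condition and a nondegeneracy condition, which are generic in every dimension, even for one scalar input and one time step. On a compact state manifold, continuous deterministic Markov policies then reach the whole interior of the set of targets reachable by randomized policies with memory, and this interior is described by strict Hall inequalities. For such targets, optimal steering has no relaxation gap and admits an integrable Lagrange multiplier. A local reachability result also holds on noncompact manifolds such as $\R^n$. Finally, on a compact manifold and under H\"ormander's condition, which is generic for two scalar steps, the minimum-energy policy is unique and smooth when the densities are smooth and the target is near the uncontrolled evolution.
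\end{abstract}

\maketitle

\section{Introduction}

In a distribution steering problem, the initial state of a control system is random, and one seeks a feedback that gives the terminal state a prescribed law. In discrete time, the data are two probability measures $\mu,\nu$ and a system
\[
x_{t+1}=f_t(x_t,u_t),\qquad t=0,\dots,T-1,
\]
with states of dimension $n$ and controls of dimension $m$. The basic questions are whether some Markov policy $u_t=\varphi_t(x_t)$ takes $x_0\sim\mu$ to $x_T\sim\nu$, and how to recognize the cheapest one.
\smallbreak
Dom\'inguez Corella and Gonz\'alez-S\'anchez \cite{DG} fix a map $\mathfrak t$ with $\mathfrak t_\#\mu=\nu$, minimize $\mathbb E|x_T-\mathfrak t(x_0)|^2$, and obtain a Pontryagin principle for optimal policies that are assumed differentiable. In their first example, a scalar control acts once on a planar Gaussian, and the target is missed. When $mT<n$, each initial state reaches only a null set, so one cannot expect to match a map chosen in advance. Their example lies outside our hypotheses, but it raises the question of whether this dimension count also prevents matching the distribution.
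\smallbreak
We show that generically it does not. We consider smooth invertible dynamics, an open convex control set, and positive continuous densities. Our first three results assume conditions (A1) and (A2) below, which are generic already for $m=T=1$.
\begin{itemize}
\item On any connected manifold, the terminal density of a regular randomized policy, and each sufficiently small perturbation of it on a given compact set, is reached exactly by a continuous Markov policy (Theorem \ref{thm:pure}).
\item On a compact manifold, the interior of the reachable set is given by strict Hall inequalities. It is the same for continuous Markov policies and for arbitrary randomized policies (Theorem \ref{thm:hall}).
\item For targets in this interior, the two classes have the same optimal value, and a Lagrange multiplier gives a necessary and sufficient optimality condition. No differentiability of the policy is needed (Theorem \ref{thm:mult}).
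\end{itemize}
Our fourth result concerns smooth densities on a compact manifold, under a H\"ormander condition that is generic for $mT\ge2$. For targets near the uncontrolled evolution, the minimum-energy policy exists, is unique, and is smooth (Theorem \ref{thm:smooth}). Thus, for generic systems, the horizon needed for local control of a distribution does not grow with the dimension.
\smallbreak
Discrete-time steering of linear systems is studied in, e.g., \cite{Bakolas,deBadyn}, and dynamic programming for distributions in \cite{Terpin}. The closest work to ours is by Elamvazhuthi, Grover and Berman \cite{EGB}. They pose the deterministic problem for nonlinear systems and solve its randomized version when every point of $\supp\nu$ is reachable from every point of $\supp\mu$. Ito and Kashima \cite{IK} solve an entropy-regularized problem with randomized policies, and their sufficient conditions for feasibility also rest on pointwise reachability.
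\smallbreak
Strassen's theorem \cite{Strassen} characterizes the existence of a coupling inside a closed relation by Hall-type inequalities, but it does not produce a map; compare \cite{Laczkovich}. For $mT<n$, our transport cost is infinite outside a null set of pairs. Pratelli's no-gap theorem \cite{Pratelli}, which needs a continuous cost, therefore does not apply, and for costs with infinite values dual solutions need not exist \cite{BS}. In continuous time, bracket conditions yield exact transport for driftless systems \cite{AC,KL}, and optimal maps are studied in \cite{AL,FR}. In that setting individual states are controllable as well.
\smallbreak
Our vector fields are of the kind used by Jakubczyk and Sontag \cite{JS} to study accessibility. Condition (A2) is a form of the curvature condition of Christ, Nagel, Stein and Wainger \cite{CNSW}, and Lemma \ref{lem:sub} is a qualitative version of one of their equivalences. We combine it with chattering, iterated as in convex integration, and with a correction in the style of Bogovski\u\i's operator. Sub-Laplacians were used to move densities in \cite{KL}, and the Nash--Moser theorem was applied to optimal transport in \cite{Bonnotte}.
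\smallbreak
Section 2 contains the model, the results and three examples. Section 3 contains the proofs.
\smallbreak
{\sc Notation.} Smooth means $C^\infty$. Densities, null sets and Jacobians refer to Riemannian volume or Lebesgue measure, and a density is identified with its measure. The image of $\mu$ under $G$ is $G_\#\mu$. A smooth map is \textit{flat} at a point if all its derivatives of positive order vanish there. A family of vector fields is \textit{bracket generating} if its members and their iterated Lie brackets span every tangent space.

\section{Problem formulation and results}

\subsection{The model}
Let $M$ be a connected Riemannian manifold of dimension $n\ge1$ without boundary, and let $U\subset\R^m$ be nonempty, open and convex. Throughout, the maps $f_t:M\times U\to M$ are smooth, and each $f_t(\cdot,u)$ is a diffeomorphism, with inverse $g_t(\cdot,u)$. This is the case when a smooth complete differential equation is sampled with piecewise constant controls.

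Put $\bU:=U^T\subset\R^d$, where $d:=mT$, and $Z:=M\times\bU$. We regard the states as functions of $(x_0,\bu)\in Z$ and write
\[
x_T=F(x_0,\bu)=F_\bu(x_0).
\]
Let $\mathcal D$ be the set of continuous, everywhere positive probability densities on $M$. The initial state has law $\mu\in\mathcal D$.
\smallbreak
A \textit{Markov policy} is a sequence $\varphi=\{\varphi_t\}_{t=0}^{T-1}$ of Borel maps $\varphi_t:M\to U$. A \textit{relaxed control} is a probability measure $\gamma$ on $Z$ with first marginal $\mu$. It \textit{steers $\mu$ to $\nu$} if $F_\#\gamma=\nu$. Every policy, even a randomized one with memory, generates a relaxed control.

Given continuous functions $\ell_t:M\times U\to[0,\infty)$, set $c(x_0,\bu):=\sum_t\ell_t(x_t,u_t)$ and let $\mathcal J$ denote the expectation of $c$. We consider the problem
\[
(\mathcal P)\qquad \min_\varphi\ \mathcal J(\varphi)\quad\text{subject to}\quad x_T\sim\nu .
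\]
For $\bu\in\bU$, let $b_1^\bu,\dots,b_d^\bu$ be the vector fields on $M$ given by the columns of
\[
B(y,\bu):=\frac{\partial F}{\partial\bu}\big(F_\bu^{-1}(y),\bu\big).
\]
We use the following conditions.
\begin{itemize}
\item[(A1)] For all $t$ and $x$, the map $u\mapsto f_t(x,u)$ is nowhere flat.
\item[(A2)] For each $\bu\in\bU$, the fields $\partial_\bu^\alpha b_j^\bu$, with $|\alpha|\ge0$ and $1\le j\le d$, are bracket generating.
\end{itemize}
For a linear system, (A2) is Kalman's condition at horizon $T$, and it forces $mT\ge n$. For nonlinear systems there is no such restriction.

\subsection{Reachable distributions}
A \textit{regular kernel} is a continuous function $k:M\times U\to[0,\infty)$ such that $\int k(x,u)\,du=1$, the set $\{u:k(x,u)>0\}$ is convex for each $x$, and $k$ vanishes outside $M\times U_0$ for some compact $U_0\subset U$. A \textit{regular randomized policy} is a sequence $\kappa=\{\kappa_t\}_{t=0}^{T-1}$ of regular kernels such that, when $u_t$ is drawn from $\kappa_t(x_t,\cdot)$, all state densities belong to $\mathcal D$. Any sequence of regular kernels that do not depend on $x$ is an example.

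\begin{theorem}\label{thm:pure}
Let {\rm(A1)} and {\rm(A2)} hold, and let $\nu$ be the terminal density of a regular randomized policy. For each compact $K\subset M$ there is $\delta>0$ with the following property. If $h$ is continuous, $\supp h\subset K$, $\int h=0$ and $\|h\|_\infty<\delta$, then a continuous Markov policy steers $\mu$ to $\nu+h$.
\end{theorem}

On a compact manifold there is a global description.

\begin{theorem}\label{thm:hall}
Let $M$ be compact, let {\rm(A1)} and {\rm(A2)} hold, and let $\nu\in\mathcal D$. The following are equivalent.
\begin{itemize}
\item[(a)] For all Borel sets $A,C\subset M$ of positive volume with $F(A\times\bU)\cap C=\emptyset$,
\begin{equation}\label{hall}
\mu(A)+\nu(C)<1 .
\end{equation}
\item[(b)] Every $\nu'\in\mathcal D$ with $\|\nu'-\nu\|_\infty$ small enough is reached from $\mu$ by a continuous Markov policy.
\item[(c)] Every $\nu'\in\mathcal D$ with $\|\nu'-\nu\|_\infty$ small enough is reached from $\mu$ by a relaxed control.
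\end{itemize}
\end{theorem}

By Theorem \ref{thm:pure}, some $\nu^0$ satisfies these conditions. Any $\nu\in\mathcal D$ reached by a relaxed control satisfies the non-strict form of \eqref{hall}, so $(1-s)\nu+s\nu^0$ satisfies (a) for $0<s\le1$. Hence the two reachable sets have the same nonempty interior and the same closure in $\mathcal D$. We do not decide which boundary points are reached.

\subsection{A variational principle}
The terminal constraint in $(\mathcal P)$ can be replaced by a terminal reward.

\begin{theorem}\label{thm:mult}
Let the assumptions and condition {\rm(a)} of Theorem \ref{thm:hall} hold. There is an integrable Borel function $\psi:M\to[-\infty,\infty)$ such that
\begin{equation}\label{value}
v(x):=\sup_{\bu\in\bU}\big\{\psi(F(x,\bu))-c(x,\bu)\big\}
\end{equation}
is integrable and the following statements hold.
\begin{itemize}
\item[(a)] The infimum of $\mathcal J$ under the constraint $x_T\sim\nu$ equals $\int\psi\,d\nu-\int v\,d\mu$, whether it is taken over continuous Markov policies, Markov policies, or relaxed controls.
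\item[(b)] A Markov policy or relaxed control that steers $\mu$ to $\nu$ is optimal if and only if, almost surely, its control sequence attains the supremum defining $v(x_0)$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:mult} does not assert that the infimum is attained. The next result gives attainment and regularity near the uncontrolled evolution. It does not use (A1) or (A2).

\begin{theorem}\label{thm:smooth}
Let $M$ be compact, $\mu$ smooth, $0\in U$ and $\ell_t(x,u)=\frac12|u|^2$. Suppose that
\begin{itemize}
\item[(A3)] the fields $b_1^0,\dots,b_d^0$ are bracket generating.
\end{itemize}
Then, for every smooth $\nu\in\mathcal D$ in some $C^\infty$-neighborhood of $(F_0)_\#\mu$, there is exactly one optimal relaxed control steering $\mu$ to $\nu$. It is generated by a smooth Markov policy whose closed-loop maps are diffeomorphisms. Moreover, there is a smooth function $\psi$ such that, along each optimal trajectory,
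\begin{equation}\label{pmp}
p_T=-d\psi(x_T),\qquad p_t=\frac{\partial f_t}{\partial x}(x_t,u_t)^\top p_{t+1},\qquad u_t+\frac{\partial f_t}{\partial u}(x_t,u_t)^\top p_{t+1}=0 .
\end{equation}
\end{theorem}

We give the space of systems $\{f_t\}_{t=0}^{T-1}$ the Whitney $C^\infty$ topology.

\begin{proposition}\label{prop:gen}
For all $n,m,T\ge1$, conditions {\rm(A1)} and {\rm(A2)} hold on a residual, hence dense, set of systems. If $M$ is compact, $0\in U$ and $mT\ge2$, then {\rm(A3)} holds on an open dense set.
\end{proposition}

\subsection{Three examples}

\subsubsection{One scalar pulse}
Let $M=\R^n/\mathbb Z^n$, $U=\R$, $T=1$ and
\[
f_0(x,u)=x+(u,u^2,\dots,u^n).
\]
Conditions (A1) and (A2) hold. The curve $(u,\dots,u^n)$ is dense in $M$ by Weyl's criterion. If $A$ and $C$ have positive volume, then $C-A$ contains an open set by Steinhaus' theorem, so it meets the curve. Condition (a) of Theorem \ref{thm:hall} is therefore vacuous. Thus one continuous scalar feedback, applied once, takes any given density in $\mathcal D$ to any other.

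\subsubsection{Two steps of a control-affine system}
Let $M=(\R/2\pi\mathbb Z)^n$, $T=2$, let $U$ be an open interval containing $0$, and let
\[
f_t(x,u)=\big(x^1+u,\ x^2+\sin x^1,\ \dots,\ x^n+\sin((n-1)x^1)\big).
\]
Here $b_2^\bu=\partial_1$ and $b_1^\bu=\partial_1+\sum_{k<n}k\cos(k(y^1-u_1))\,\partial_{k+1}$. The functions $\cos ks$ are analytic and linearly independent, so these fields and their repeated brackets with $\partial_1$ span every tangent space. Hence (A1)--(A3) hold for every $n$, although each state reaches only a surface.

\subsubsection{Continuity cannot be replaced by $C^1$ in Theorem \ref{thm:hall}}
Let $M=\R/2\pi\mathbb Z$, $U=\R$, $T=1$ and $f_0(x,u)=x+a(u)$, where $a(u)=(u+2\sin u)/100$. Take $\mu=(1+\frac12\cos x)/2\pi$ and let $\nu$ be uniform. Since $a'$ and $a''$ have no common zero and $a$ is onto, Theorem \ref{thm:hall} gives a continuous steering policy.

Suppose that a $C^1$ policy $\varphi$ steers $\mu$ to $\nu$. The degree-one map $Y(x)=x+a(\varphi(x))$ has no critical point, because $Y_\#\mu$ has a bounded density. So $Y$ is a diffeomorphism and $Y'=1+\frac12\cos x$, that is, $a(\varphi(x))=\mathrm{const}+\frac12\sin x$. It follows that $a$ is injective on the interval $I=\varphi([-\frac\pi2,\frac\pi2])$ and that $a(I)$ has length $1$. But injectivity forces $|I|\le2\pi$, and then $|a(I)|\le6\pi/100<1$.

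\section{Proofs}

\subsection{Three lemmas}
Let $\zeta\in C(Z)$ and $\sigma\in C(M\times U)$ vanish when the controls leave a compact set. The images of $\zeta$ under $x_0$ and $x_T$, and the image of $\sigma$ under $f_t$, have the continuous densities
\begin{gather*}
P\zeta(x):=\int\zeta(x,\bu)\,d\bu,\qquad
Q\zeta(y):=\int\zeta\big(F_\bu^{-1}(y),\bu\big)\,|\det DF_\bu^{-1}(y)|\,d\bu,\\
\mathcal T_t\sigma(y):=\int\sigma\big(g_t(y,u),u\big)\,|\det D_yg_t(y,u)|\,du .
\end{gather*}
For $\xi=(\bu^1,\bv^1,\dots,\bu^k,\bv^k)\in\bU^{2k}$, put
\[
G_\xi:=F_{\bv^k}\circ F_{\bu^k}^{-1}\circ\dots\circ F_{\bv^1}\circ F_{\bu^1}^{-1}.
\]
These chains describe repeated exchanges of mass between trajectories with the same initial point. They can be long even if the horizon is short.

We shall use that a smooth function vanishes to infinite order at every density point of its zero set. Otherwise its first nonzero Taylor term would keep it nonzero on a truncated open cone.

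\begin{lemma}\label{lem:sub}
Let {\rm(A2)} hold. For each $y\in M$, the map $\bU^{2n}\ni\xi\mapsto G_\xi(y)$ is a submersion almost everywhere.
\end{lemma}

\begin{proof}
Let $N\subset M$ be a submanifold of dimension $k<n$. We claim that the set of $(z,\bu)\in N\times\bU$ at which all $b_j^\bu(z)$ lie in $T_zN$ is null. Otherwise it has a density point $(\bar z,\bar\bu)$. Choose coordinates near $\bar z$ in which $N=\{z^{k+1}=\dots=z^n=0\}$. Let $\mathfrak g$ be the space of vector fields whose last $n-k$ components, restricted to $N$, vanish to infinite order at $\bar z$. Then $\mathfrak g$ contains all $\partial_\bu^\alpha b_j^{\bar\bu}$. It is a Lie algebra: for $X,Y\in\mathfrak g$ and $i>k$, the term $X^l\partial_lY^i$ has on $N$ a factor vanishing to infinite order, namely $\partial_lY^i$ if $l\le k$ and $X^l$ if $l>k$. All members of $\mathfrak g$ are tangent to $N$ at $\bar z$, contradicting (A2).

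We now show by induction on $k\le n$ that $\xi\mapsto G_\xi(y)$ has rank at least $k$ almost everywhere on $\bU^{2k}$. The case $k=0$ is trivial. Near a point of rank at least $k$, we can vary $k$ suitable coordinates and freeze the others to parametrize a $k$-dimensional submanifold $N$. On $N\times\bU$, the derivative of $(z,\bu)\mapsto F_\bu^{-1}(z)$ has range
\[
DF_\bu^{-1}(z)\big(T_zN+\operatorname{span}\{b_1^\bu(z),\dots,b_d^\bu(z)\}\big).
\]
If $k<n$, the claim shows that this space has dimension at least $k+1$ almost everywhere. Fubini's theorem completes the induction.
\end{proof}

\begin{lemma}\label{lem:corr}
Let {\rm(A2)} hold, let $\Omega\subset Z$ be open with $F(\Omega)=M$, and let $K\subset M$ be compact. There are a compact set $S\subset\Omega$ and a constant $C$ such that, for each $h\in C(M)$ with $\supp h\subset K$ and $\int h=0$, some $\zeta\in C(Z)$ satisfies
\[
\supp\zeta\subset S,\qquad P\zeta=0,\qquad Q\zeta=h,\qquad\|\zeta\|_\infty\le C\|h\|_\infty .
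\]
\end{lemma}

\begin{proof}
For $(y,\xi)\in M\times\bU^{2n}$, define $y^0:=y$, $z^i:=F_{\bu^i}^{-1}(y^{i-1})$ and $y^i:=F_{\bv^i}(z^i)$. The maps
\[
\alpha_i(y,\xi):=(z^i,\bu^i),\qquad\beta_i(y,\xi):=(z^i,\bv^i)
\]
are submersions into $Z$, because $y\mapsto z^i$ is a diffeomorphism for fixed $\xi$.

Fix $\bar y\in M$ and choose $(\bar x,\bar\bu)\in\Omega$ with $F(\bar x,\bar\bu)=\bar y$. At $(\bar y,\bar\bu,\dots,\bar\bu)$, all $\alpha_i$ and $\beta_i$ equal $(\bar x,\bar\bu)$. By Lemma \ref{lem:sub}, there is a nearby point $(\bar y,\bar\xi)$ at which they lie in $\Omega$ and $(y^0,y^n)$ is a submersion into $M\times M$. Complete $(y^0,y^n)$ to local coordinates and take a product of bump functions. This gives a smooth measure $\eta$, with compact support on which all $\alpha_i,\beta_i$ take values in $\Omega$, such that
\[
(y^0,y^n)_\#\eta=w_0(y)\,w_1(y')\,dy\,dy',
\]
where $w_0=1$ on a neighborhood $V$ of $\bar y$ and $\int w_1=1$.

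If $\supp h\subset V$ and $\int h=0$, set $\lambda:=h(y)\eta$ and
\[
\zeta:=\sum_{i=1}^n\big((\alpha_i)_\#\lambda-(\beta_i)_\#\lambda\big).
\]
Since the maps are submersions, $\zeta$ has a continuous density bounded by $C\|h\|_\infty$ and supported in a fixed compact subset of $\Omega$. The first components of $\alpha_i$ and $\beta_i$ agree, so $P\zeta=0$. The sum for $Q\zeta$ telescopes:
\[
Q\zeta=(y^0)_\#\lambda-(y^n)_\#\lambda=h-\Big(\int h\Big)w_1=h .
\]
In general, since $M$ is connected, we can cover $K$ by finitely many such sets $V_i$, each after the first meeting an earlier one. Split $h$ by a partition of unity, and move the integrals of the pieces along the overlaps with fixed bump functions. This gives $h=\sum h_i$ with $\supp h_i\subset V_i$, $\int h_i=0$ and $\|h_i\|_\infty\le C\|h\|_\infty$. Apply the local result to each $h_i$.
\end{proof}

The third lemma concentrates a kernel near a graph, with a uniformly small change in its effect.

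\begin{lemma}\label{lem:thin}
Let {\rm(A1)} hold and fix $t$. Let $k$ be a regular kernel, $\chi\in C_c(M)$ with $0\le\chi\le1$, $\mathcal H\subset C(M\times U)$ finite, and $\varepsilon>0$. There are a regular kernel $k'$ and a continuous map $a:\supp\chi\to U$ such that
\begin{itemize}
\item[(a)] $k'\ge(1-\chi)k$, with equality where $\chi=0$, and $\{k'>0\}\subset\{k>0\}$;
\item[(b)] $|u-a(x)|<\varepsilon$ whenever $\chi(x)=1$ and $k'(x,u)>0$;
\item[(c)] $\|\mathcal T_t((k'-k)h)\|_\infty<\varepsilon$ for all $h\in\mathcal H$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1} \textit{(A phase function)}. We find a smooth $\theta:M\to\R$ such that, for every $y$, the function $\theta_y(u):=\theta(g_t(y,u))$ has nonzero gradient almost everywhere. By the remark on density points, it suffices that no $\theta_y$ be flat anywhere.

Embed $M$ in a Euclidean space, and let $\Pi$ be the space of polynomials of degree at most $L:=n+m+1$ on it. Fix $(\bar y,\bar u)$. By (A1) and the identity $f_t(g_t(\bar y,u),u)=\bar y$, the map $g_t(\bar y,\cdot)$ is not flat at $\bar u$. So there are an affine function $l$ and a direction $e$ such that $s\mapsto l(g_t(\bar y,\bar u+se))$ vanishes at $0$ to a finite order $q\ge1$. Testing with $l,l^2,\dots,l^L$ shows that the linear map
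\[
\Pi\ni\theta\longmapsto\big(\partial_e^{iq}\theta_y(u)\big)_{i=1}^L\in\R^L
\]
is onto for $(y,u)$ in a neighborhood $W$ of $(\bar y,\bar u)$. Its zeros in $W\times\Pi$ form a manifold of dimension $\dim\Pi-1$, whose projection to $\Pi$ is null. Countably many sets $W$ cover $M\times U$, so almost every $\theta\in\Pi$ works.

For this $\theta$ and any $H\in C_c(M\times U\times\R/\mathbb Z)$,
\begin{equation}\label{avg}
\int H\big(y,u,N\theta_y(u)\big)\,du\longrightarrow\int\!\!\int_0^1H(y,u,s)\,ds\,du\quad\text{uniformly in $y$, as }N\to\infty .
\end{equation}
Indeed, by uniform approximation we may take $H=H_0(y,u)e^{2\pi ijs}$, with $H_0\in C_c^\infty$ and $j\ne0$. Given $\bar y$, use a smooth cutoff in $u$ to remove a neighborhood, of arbitrarily small measure, of the critical set of $\theta_{\bar y}$. Integration by parts shows that the remaining integral is $O(1/N)$, uniformly for $y$ near $\bar y$. Compactness gives \eqref{avg}.

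\smallbreak\noindent
\textbf{Step 2} \textit{(A mixture of narrow bumps)}. Put $X:=\supp\chi$ and extend $k$ by zero to $M\times\R^m$. Let $\eta_r$ be a continuous probability density that is positive exactly on the ball $B_r(0)$. Given $\tau>0$, choose $r<\varepsilon$ such that $|k(x,u)-k(x,u')|<\tau$ for $x\in X$ and $|u-u'|\le r$. The convolution of $(k-\tau)_+$ with $\eta_r$ in $u$ is within $2\tau$ of $k$ on $X\times\R^m$. Replace it by a fine Riemann sum and normalize the weights. Since $\tau$ is arbitrary, $k$ is a uniform limit on $X\times\R^m$ of finite sums
\[
\bar k(x,u)=\sum_jw_j(x)\,\eta_r(u-a_j),
\]
where the $w_j\ge0$ are continuous, $\sum_jw_j=1$, and $B_r(a_j)\subset\{k(x,\cdot)>0\}$ whenever $w_j(x)>0$.

\smallbreak\noindent
\textbf{Step 3} \textit{(Chattering)}. Let $I_j(x)$ be consecutive open subintervals of $(0,1)$ of lengths $w_j(x)$. With $\bar a:=\sum_jw_ja_j$, define
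\[
\Gamma(x,s):=\bar a(x)+\sum_j\min\big\{1,R\dist(s,\R\setminus I_j(x))\big\}\,\big(a_j-\bar a(x)\big),\qquad s\in[0,1].
\]
This extends to a continuous map that is $1$-periodic in $s$. Each value is a convex combination of points $a_j$ with $w_j(x)>0$, so $B_r(\Gamma(x,s))\subset\{k(x,\cdot)>0\}$ by convexity. Also, $\Gamma(x,\cdot)=a_j$ on $I_j(x)$ outside a set of length at most $2/R$. Hence $\int_0^1\eta_r(u-\Gamma(x,s))\,ds\to\bar k(x,u)$ uniformly as $R\to\infty$. Set
\[
a(x):=\Gamma\big(x,N\theta(x)\big),\qquad k'(x,u):=(1-\chi(x))\,k(x,u)+\chi(x)\,\eta_r\big(u-a(x)\big).
\]
The positivity set of $k'(x,\cdot)$ is that of $k(x,\cdot)$ if $\chi(x)<1$, and is a ball otherwise. Thus $k'$ is regular and satisfies (a) and (b). For (c), choose first $\bar k$ close to $k$, then $R$ large, and finally $N$ large, using \eqref{avg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pure}}
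Let $\kappa$ be a regular randomized policy with state densities $\rho_0=\mu,\dots,\rho_T=\nu$ and controls in a compact set $U_0\subset U$. Then $\rho_{t+1}=\mathcal T_t(\rho_t\kappa_t)$, and $\kappa$ generates the density
\[
\gamma_\kappa(x_0,\bu):=\mu(x_0)\prod_t\kappa_t(x_t,u_t).
\]
We first prove the following statement, which will be needed again.
\begin{itemize}
\item[$(*)$] If the $\ell_t$ are bounded on $M\times U_0$, there are continuous Markov policies steering $\mu$ to $\nu$ with costs arbitrarily close to $\mathcal J(\kappa)$.
\end{itemize}
The idea is to remove the randomness in one small region at a time, and to repair the resulting error with trajectories that avoid this region.

\smallbreak\noindent
\textbf{Step 1} \textit{(Restoring the Markov property)}. Suppose that $\gamma\ge0$ is continuous on $Z$, that $P\gamma=\mu$, and that $\{\gamma>0\}=\{\gamma_\kappa>0\}$. The map $(x_0,\bu)\mapsto(x_t,\bu)$ is a diffeomorphism of $Z$. So $(x_t,u_t)$ has under $\gamma$ a continuous density $\sigma_t$, which is positive exactly where $\rho_t\kappa_t$ is. The kernels $\sigma_t(x,u)/\int\sigma_t(x,u')\,du'$ therefore have the same positivity sets as the $\kappa_t$. By induction on $t$, they reproduce the laws $\sigma_t$. They form a regular randomized policy with the same cost and terminal density as $\gamma$.

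\smallbreak\noindent
\textbf{Step 2} \textit{(Small regions can be avoided)}. Fix $t$. Call a function $\chi\in C_c(M)$ with $0\le\chi\le1$ \textit{avoidable} if $\mathcal T_t((1-\chi)\kappa_t)>0$ everywhere. This means that every $y$ equals $f_t(x,u)$ for some $(x,u)$ with $\chi(x)<1$ and $\kappa_t(x,u)>0$.

Each $\bar x\in M$ has a neighborhood in which all such cutoffs are avoidable. To see this, start with a compact neighborhood $O$ of $\bar x$. Only points $y$ in the compact set $f_t(O\times U_0)$ need attention. The open set $\{u:\kappa_t(g_t(y,u),u)>0\}$ is nonempty because $\rho_{t+1}(y)>0$. By (A1), it contains some $u$ with $g_t(y,u)\ne\bar x$. The same $u$ serves all points near $y$, with predecessors outside a neighborhood of $\bar x$. Compactness gives the assertion.

\smallbreak\noindent
\textbf{Step 3} \textit{(An exact local modification)}. Let $\chi_1,\dots,\chi_r$ be avoidable, let $\chi$ be one of them, and let $\varepsilon>0$. We construct a regular randomized policy such that
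\begin{itemize}
\item its terminal density is $\nu$ and its cost is within $\varepsilon$ of $\mathcal J(\kappa)$;
\item the positivity sets of its kernels are contained in those of $\kappa$;
\item its kernel at time $t$ has property (b) of Lemma \ref{lem:thin}, and all $\chi_i$ remain avoidable.
\end{itemize}
Put $\gamma^\circ:=(1-\chi(x_t))\gamma_\kappa$ and $\Omega:=\{\gamma^\circ>0\}$. Then $F(\Omega)=M$. Indeed, every point is the end of a trajectory with $\gamma_\kappa>0$. Since $\chi$ is avoidable and $\rho_t>0$, the part before time $t+1$ can be replaced by one with $\chi(x_t)<1$. Let $K'$ be the compact set of endpoints of trajectories with controls in $U_0$ and $x_t\in\supp\chi$. Fix $S$ and $C$ from Lemma \ref{lem:corr}, applied to $\Omega$ and $K'$.

Now apply Lemma \ref{lem:thin} to $\kappa_t$, with a tolerance $\varepsilon'<\varepsilon$ and
\[
\mathcal H=\{\rho_t,\ \rho_t\ell_t,\ 1-\chi_1,\dots,1-\chi_r\}.
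\]
Let $\kappa'$ be the policy obtained by replacing $\kappa_t$ with the new kernel, and let $\nu'$ be its terminal density. The later state densities and the functions $\mathcal T_t((1-\chi_i)\kappa_t)$ change only on fixed compact sets, and uniformly by $O(\varepsilon')$. The cost also changes by $O(\varepsilon')$. For small $\varepsilon'$, therefore, $\kappa'$ is regular and the $\chi_i$ remain avoidable.

The function $\nu-\nu'$ has integral zero and is supported in $K'$. Let $\zeta$ be its correction from Lemma \ref{lem:corr}, so that $\|\zeta\|_\infty=O(\varepsilon')$. We have $\gamma_{\kappa'}\ge\gamma^\circ$, and $\min_S\gamma^\circ>0$ does not depend on $\varepsilon'$. For small $\varepsilon'$, the function $\gamma_{\kappa'}+\zeta$ is thus nonnegative, has the positivity set of $\gamma_{\kappa'}$, and steers $\mu$ to $\nu$. Step 1, applied with $\kappa'$, gives the required policy.

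\smallbreak\noindent
\textbf{Step 4} \textit{(Passage to the limit)}. Let $X\subset M$ be compact and $\varepsilon>0$. By Step 2, $X$ is covered by the interiors of finitely many sets $\{\chi_i=1\}$ with $\chi_i$ avoidable. Apply Step 3 to these cutoffs in turn, and then repeat the procedure for the other times. Positivity sets only shrink, so earlier gains are kept. After finitely many modifications, each fiber of $\supp\kappa_t$ over $X$ has diameter at most $2\varepsilon$, for every $t$. The total change in cost can be made arbitrarily small.

Exhaust $M$ by compact sets $X_1\subset X_2\subset\cdots$. We obtain regular randomized policies $\kappa^j$, all with terminal density $\nu$ and with costs within a prescribed distance of $\mathcal J(\kappa)$. Their supports $S_t^j\subset M\times U_0$ decrease with $j$, have nonempty fibers, and have fibers of diameter at most $1/j$ over $X_j$. Hence $\bigcap_jS_t^j$ is the graph of a map $\varphi_t:M\to U_0$. The graph is closed and $U_0$ is compact, so $\varphi_t$ is continuous.

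Fix $x_0$, and take any trajectories from $x_0$ with $(x_t^j,u_t^j)\in S_t^j$. Every limit point of $(x_t^j,u_t^j)$ lies on the graph of $\varphi_t$. By induction on $t$, these trajectories converge to the trajectory of $\varphi$. By dominated convergence, $\gamma_{\kappa^j}$ converges weakly to the relaxed control generated by $\varphi$. This proves $(*)$.

\smallbreak\noindent
\textbf{Step 5} \textit{(Nearby targets)}. Apply Lemma \ref{lem:corr} to $\Omega=\{\gamma_\kappa>0\}$ and $K$. If $\|h\|_\infty$ is small, then $\gamma_\kappa+\zeta$ satisfies the hypotheses of Step 1. So $\nu+h$ is the terminal density of a regular randomized policy, and $(*)$ with $\ell_t=0$ finishes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:hall} and \ref{thm:mult}}
In this subsection $M$ is compact, and (A1) and (A2) hold. Put
\[
\mathcal C:=\{\gamma\in C_c(Z):\gamma\ge0,\ P\gamma=\mu\},\qquad E:=\Big\{h\in C(M):\int h=1\Big\}.
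\]
Separation in $E$ produces a multiplier that is only a measure. The main task is to control its singular part.

For a finite signed measure $\Psi$ and a diffeomorphism $G$ of $M$, define $\Psi\circ G$ by
\[
\int w\,d(\Psi\circ G):=\int(w\circ G^{-1})\,|\det DG^{-1}|\,d\Psi,\qquad w\in C(M).
\]
This extends the composition of integrable functions. It preserves order and the Lebesgue decomposition. The maps $\bu\mapsto\Psi\circ F_\bu^{\pm1}$ are weak$^*$ continuous. We write $\|\cdot\|$ for total variation.

\begin{lemma}\label{lem:sing}
Let $\tau\ge0$ be a finite singular measure. If one finite measure dominates all $\tau\circ F_\bu$, or all $\tau\circ F_\bu^{-1}$, with $\bu\in\bU$, then $\tau=0$.
\end{lemma}

\begin{proof}
Consider the first case. Fix a closed ball $W_0\subset\bU$ and $\varepsilon>0$. The constants below depend only on bounds for Jacobians over $W_0$. The measures $\tau\circ F_\bu$ lie in a separable $L^1$ space, so they are covered by countably many closed balls of radius $\varepsilon$. These balls are weak$^*$ closed. By Baire's theorem, there is a nonempty open set $W\subset W_0$ such that $\|\tau\circ F_\bu-\tau\circ F_\bv\|\le2\varepsilon$ for $\bu,\bv\in W$. Therefore
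\begin{equation}\label{inv}
\|\tau\circ F_\bv\circ F_\bu^{-1}-\tau\|\le C\varepsilon\qquad\forall\,\bu,\bv\in W .
\end{equation}
Telescoping gives $\|\tau\circ G_\xi-\tau\|\le C'\varepsilon$ for $\xi\in W^{2n}$.

Let $N$ be a Borel null set carrying $\tau$. By Lemma \ref{lem:sub}, the set $\{\xi:G_\xi(y)\in N\}$ is null for every $y$. By Fubini's theorem, $\tau(G_\xi^{-1}N)=0$ for almost every $\xi$. As $G_\xi^{-1}N$ carries $\tau\circ G_\xi$, the two measures are mutually singular for such $\xi$. Hence $\|\tau\|\le C'\varepsilon$, and so $\tau=0$.

In the second case, choose $W$ so that the measures $\tau\circ F_\bu^{-1}$, $\bu\in W$, are within $2\varepsilon$ of each other, and let $\tau'$ be one of them. Then $\|\tau'\circ F_\bv-\tau\|\le C\varepsilon$ for $\bv\in W$, so \eqref{inv} holds for $\tau'$. The same argument gives $\|\tau\|\le C\|\tau'\|\le C''\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:dual}
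Let $\Psi$ be a finite signed measure and $a\in\R$, with $\int Q\gamma\,d\Psi-\int c\gamma\le a$ for all $\gamma\in\mathcal C$. Then $\Psi=\psi\,dy-\sigma$, where $\sigma\ge0$ is singular and $\psi:M\to[-\infty,\infty)$ is Borel and integrable. Moreover, $\psi$ can be chosen so that the function $v$ in \eqref{value} is integrable and $\int v\,d\mu\le a$.
\end{lemma}

\begin{proof}
Put $\Lambda_\bu:=\Psi\circ F_\bu-c(\cdot,\bu)\,dx$, and let $\{\bu^j\}$ be dense in $\bU$. Given a continuous partition of unity $w_1,\dots,w_J$ on $M$, test the hypothesis with $\gamma=\mu(x)\sum_jw_j(x)\eta_r(\bu-\bu^j)$, where $\eta_r$ is a mollifier. Letting $r\to0$ gives
\[
\sum_j\int w_j\mu\,d\Lambda_{\bu^j}\le a .
\]
By regularity of measures, this extends to indicators of Borel partitions. Thus the lattice maximum satisfies $\int\mu\,d(\Lambda_{\bu^1}\vee\dots\vee\Lambda_{\bu^J})\le a$. Since $\min\mu>0$, these maxima increase to a finite signed measure $\Lambda$ with $\int\mu\,d\Lambda\le a$. By weak$^*$ continuity, $\Lambda_\bu\le\Lambda$ for every $\bu$.

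Taking singular parts gives $\Psi_s\circ F_\bu\le\Lambda_s$, and hence
\[
\Psi_s^+\circ F_\bu\le\Lambda_s^+,\qquad\Lambda_s^-\circ F_\bu^{-1}\le\Psi_s^-\qquad\forall\,\bu\in\bU .
\]
Lemma \ref{lem:sing} yields $\Psi_s^+=\Lambda_s^-=0$. So $\Psi$ has the stated form, and the density $\bar v$ of the absolutely continuous part of $\Lambda$ satisfies $\int\bar v\,d\mu\le a$.

Set $\psi=-\infty$ outside a Borel set of full measure consisting of its Lebesgue points. For each $\bu$, we have $\psi\circ F_\bu-c(\cdot,\bu)\le\bar v$ almost everywhere. Diffeomorphisms preserve Lebesgue points, so this inequality holds at every Lebesgue point of $\bar v$, for all $\bu$. Thus $v\le\bar v$ almost everywhere. Conversely, $\bar v=\sup_j\{\psi\circ F_{\bu^j}-c(\cdot,\bu^j)\}\le v$ almost everywhere, by construction.
\end{proof}

\noindent
\textbf{Step 1} \textit{(From $\mathcal C$ to continuous policies)}. Let $\gamma\in\mathcal C$ with $\nu:=Q\gamma>0$. Lemma \ref{lem:corr} applies to $\Omega=\{\gamma>0\}$ and $K=M$, and it shows that $\nu$ is interior to $Q(\mathcal C)$ in $E$. In particular, the convex set $Q(\mathcal C)$ has nonempty interior.

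Choose an open convex set $U'$, with compact closure in $U$, such that $\supp\gamma\subset M\times(U')^T$. Let $\kappa^0$ be a state-independent regular randomized policy whose kernels are positive exactly on $U'$, and let $\nu^0$ be its terminal density. Let $\zeta$ be the correction in $\Omega$ for $\nu-\nu^0$. For small $s>0$, the function
\[
(1-s)\gamma+s\zeta+s\gamma_{\kappa^0}
\]
is nonnegative, has the positivity set of $\gamma_{\kappa^0}$, and steers $\mu$ to $\nu$. By Step 1 of the preceding proof and $(*)$, there are continuous Markov policies steering $\mu$ to $\nu$ with costs arbitrarily close to $\int c\gamma$.

\smallbreak\noindent
\textbf{Step 2} \textit{(Necessity of the inequalities)}. In Theorem \ref{thm:hall}, (b) clearly implies (c). Assume (c), and let $A,C$ be as in (a). The events $\{x_0\in A\}$ and $\{x_T\in C\}$ are disjoint, so $\mu(A)+\nu'(C)\le1$ for all $\nu'$ near $\nu$. In particular, $C$ is neither null nor of full volume. There is then $h\in C(M)$ with $\int h=0$ and $\int_Ch>0$. Taking $\nu'=\nu+sh$ with $s>0$ small gives \eqref{hall}.

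\smallbreak\noindent
\textbf{Step 3} \textit{(Sufficiency)}. Assume (a). By Step 1, it is enough to show that $\nu$ is interior to $Q(\mathcal C)$. If it is not, the Hahn--Banach theorem gives a measure $\Psi$, not a multiple of the volume, such that $\int Q\gamma\,d\Psi\le\int\nu\,d\Psi$ for all $\gamma\in\mathcal C$. Lemma \ref{lem:dual}, with $c=0$, gives
\begin{equation}\label{sep}
\int v\,d\mu-\int\psi\,d\nu\le-\int\nu\,d\sigma\le0 .
\end{equation}
For $\lambda\in\R$, put $C_\lambda:=\{\psi>\lambda\}$, and let $A_\lambda$ be a Borel subset of $\{v\le\lambda\}$ of the same volume. By \eqref{value}, $F(A_\lambda\times\bU)\cap C_\lambda=\emptyset$. The left side of \eqref{sep} equals
\[
\int_\R\big(1-\mu(A_\lambda)-\nu(C_\lambda)\big)\,d\lambda .
\]
By (a), the integrand is nonnegative, and it is positive whenever $0<\nu(C_\lambda)<1$. Hence $\sigma=0$ and $\psi$ is constant almost everywhere, a contradiction. This proves Theorem \ref{thm:hall}.

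\smallbreak\noindent
\textbf{Step 4} \textit{(The multiplier)}. For $h\in E$, let $V(h):=\inf\{\int c\gamma:\gamma\in\mathcal C,\ Q\gamma=h\}$. This function is convex and nonnegative. By Step 3 and Lemma \ref{lem:corr}, it is bounded above near $\nu$. It therefore has a subgradient at $\nu$, represented by a measure $\Psi$:
\[
\int c\gamma\ge V(\nu)+\int(Q\gamma-\nu)\,d\Psi\qquad\forall\,\gamma\in\mathcal C .
\]
Lemma \ref{lem:dual}, with $a=\int\nu\,d\Psi-V(\nu)$, gives $\psi$ and $v$ such that
\[
V(\nu)\le\int\psi\,d\nu-\int v\,d\mu .
\]
Under any relaxed control steering $\mu$ to $\nu$, we have $c\ge\psi(x_T)-v(x_0)$ almost surely. Its cost is thus at least $\int\psi\,d\nu-\int v\,d\mu$. By Step 1, the infimum over continuous Markov policies is at most $V(\nu)$. All these values therefore coincide. A feasible control attains them exactly when $c=\psi(x_T)-v(x_0)$ almost surely. This proves Theorem \ref{thm:mult}. \qed

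\subsection{Proof of Theorem \ref{thm:smooth}}
Let $C_0^\infty$ denote the smooth functions on $M$ with integral zero, and put $\nu_0:=(F_0)_\#\mu$.

\smallbreak\noindent
\textbf{Step 1} \textit{(Small multipliers give optimal policies)}. For small $p\in T_y^*M$, the equation $\bu=B(y,\bu)^\top p$ has a unique small solution $\bu=w(y,p)$, which is smooth in $(y,p)$. For a smooth function $\psi$ that is small in $C^2$, put
\[
S_\psi(y):=F_{w(y,d\psi(y))}^{-1}(y).
\]
This map is $C^1$-close to $F_0^{-1}$, so it is a diffeomorphism. Define $\bu_\psi(S_\psi(y)):=w(y,d\psi(y))$. Then $F(x,\bu_\psi(x))=S_\psi^{-1}(x)$, and $\bu_\psi(x)$ is a critical point of
\[
\mathcal L_x(\bu):=\tfrac12|\bu|^2-\psi(F(x,\bu)).
\]
For $\psi$ small, $\mathcal L_x$ is strictly convex on a fixed ball around $0$ and exceeds $\mathcal L_x(0)$ outside it. Hence $\bu_\psi(x)$ is its unique minimizer on $\bU$.

The control $\bu_\psi$ steers $\mu$ to the density
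\[
\mathcal M(\psi):=(\mu\circ S_\psi)\,|\det DS_\psi| .
\]
Any relaxed control with this terminal law has cost $\mathbb E\mathcal L_{x_0}(\bu)+\int\psi\,\mathcal M(\psi)$. It is therefore optimal if and only if $\bu=\bu_\psi(x_0)$ almost surely.

The maps $x\mapsto x_t(x,\bu_\psi(x))$ are $C^1$-close to diffeomorphisms, so they are diffeomorphisms. Composing the components of $\bu_\psi$ with their inverses gives a smooth Markov policy whose closed-loop maps are diffeomorphisms. The equation $\nabla\mathcal L_x(\bu_\psi(x))=0$ is \eqref{pmp}, by the chain rule. It remains to solve $\mathcal M(\psi)=\nu$ with $\psi$ small.

\smallbreak\noindent
\textbf{Step 2} \textit{(The linearized equation)}. Let $H$ be the Hessian of $\mathcal L_x$ at $\bu_\psi(x)$. When $\psi$ varies in a direction $h$, the control at fixed $x$ varies by $H^{-1}B^\top dh$, and the endpoint varies by $BH^{-1}B^\top dh$. The continuity equation gives
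\[
D\mathcal M(\psi)h=-\dv\big(\mathcal M(\psi)\,BH^{-1}B^\top dh\big)=\sum_{j=1}^dX_j^*X_jh=:L_Xh .
\]
Here $X_j^*=-X_j-\dv X_j$, and $X_1,\dots,X_d$ are the columns of $\mathcal M(\psi)^{1/2}BH^{-1/2}$, evaluated at $x=S_\psi(y)$ and $\bu=w(y,d\psi(y))$. Both $\mathcal M(\psi)$ and $X=(X_j)$ are smooth functions of the $2$-jet of $\psi$ at $y$. At $\psi=0$, the fields are $X_j^0=\nu_0^{1/2}b_j^0$, which are bracket generating by (A3).

\smallbreak\noindent
\textbf{Step 3} \textit{(Uniform invertibility)}. Let $\|\cdot\|_s$ be the Sobolev norms, and put $N(h):=\|h\|_0+\sum_j\|X_jh\|_0$. For some $\epsilon>0$ and all $X$ in a $C^\infty$-neighborhood of $X^0$,
\begin{equation}\label{sub}
\|h\|_\epsilon\le CN(h).
\end{equation}
We recall Kohn's argument \cite{Kohn} to show the uniformity. Suppose that an iterated bracket $Y$ satisfies $\|Yh\|_{\delta-1}\le CN(h)$, where $0<\delta\le1$. The pseudodifferential operator $A:=(1-\Delta)^{\delta/2-1}[X_j,Y]$ has order $\delta-1$, as do $X_j^*A+AX_j$ and $Y^*A+AY$. Hence
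\[
\|[X_j,Y]h\|_{\delta/2-1}^2=\langle Yh,X_j^*Ah\rangle-\langle X_jh,Y^*Ah\rangle\le CN(h)^2 .
\]
All the operators depend continuously on $X$. A fixed finite list of brackets spans $TM$ for every $X$ near $X^0$, and \eqref{sub} follows.

After shrinking the neighborhood, we also have
\begin{equation}\label{poinc}
\|h\|_0^2\le C\langle L_Xh,h\rangle\qquad\forall\,h\in C_0^\infty .
\end{equation}
Otherwise there are $X^k\to X^0$ and $h_k\in C_0^\infty$ with $\|h_k\|_0=1$ and $\|X_j^kh_k\|_0\to0$. By \eqref{sub}, a subsequence converges in $L^2$. Its limit has norm one and integral zero. It is annihilated by the $X_j^0$ and their brackets, so it is constant, which is impossible.

By \eqref{poinc} and the Lax--Milgram theorem, $L_Xh=k$ has a weak solution of integral zero for each $k\in C_0^\infty$. H\"ormander's theorem \cite{Hormander} states that $L_X$ is hypoelliptic when the $X_j$ are bracket generating, so this solution is smooth. Thus $L_X$ is a bijection of $C_0^\infty$, and $\|h\|_0\le C\|L_Xh\|_0$.

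\smallbreak\noindent
\textbf{Step 4} \textit{(Tame estimates)}. Write $|X|_s$ for the $C^s$ norm; we may assume that $|X|_2$ is bounded. Fix an integer $s\ge1$, and let $D$ be a product of at most $s$ fields from a fixed finite family spanning $TM$. We have
\[
[X_j^*X_j,D]=X_j^*[X_j,D]+X_j[X_j^*,D]+\big[[X_j^*,D],X_j\big].
\]
The three commutators on the right have order at most $s$. By Leibniz's rule and interpolation, their coefficients of order $i$ are bounded by $C_s(1+|X|_{s+2-i})$. Interpolation also gives
\[
|X|_{s+2-i}\|h\|_i\le C_s\big(|X|_2\|h\|_s+|X|_{s+2}\|h\|_0\big),\qquad0\le i\le s .
\]
Put $R:=\|L_Xh\|_s+\|h\|_s+|X|_{s+2}\|h\|_0$. Integrating by parts in the first two commutator terms, we obtain
\[
\sum_j\|X_jDh\|_0^2=\langle DL_Xh,Dh\rangle+\langle[L_X,D]h,Dh\rangle\le C_sR\,N(Dh).
\]
So $N(Dh)\le C_sR$. Applying \eqref{sub} to each $Dh$ and summing gives $\|h\|_{s+\epsilon}\le C_sR$. We absorb the term $\|h\|_s$ by interpolation between $\|h\|_{s+\epsilon}$ and $\|h\|_0$, and use Step 3. This yields
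\begin{equation}\label{tame}
\|L_X^{-1}k\|_s\le C_s\big(\|k\|_s+|X|_{s+2}\|k\|_0\big)\qquad\forall\,k\in C_0^\infty ,
\end{equation}
on a neighborhood of $X^0$ that does not depend on $s$. Together with $L_{X'}^{-1}-L_X^{-1}=L_{X'}^{-1}(L_X-L_{X'})L_X^{-1}$, this shows that $(X,k)\mapsto L_X^{-1}k$ is continuous and tame.

\smallbreak\noindent
\textbf{Step 5} \textit{(Conclusion)}. We use the Nash--Moser theorem in the following form \cite[Theorems II.3.1.1 and III.1.1.1]{Hamilton}. A smooth tame map between tame Fr\'echet spaces is locally invertible, with continuous inverse, if its derivatives on an open set are invertible and the family of inverses is continuous and tame.

The space $C_0^\infty$ is tame, and nonlinear differential operators on a compact manifold are smooth tame maps. By Steps 2--4, the theorem applies to $\psi\mapsto\mathcal M(\psi)-\nu_0$ near $0\in C_0^\infty$. Every smooth probability density near $\nu_0$ is therefore $\mathcal M(\psi)$ for some small $\psi$, and Step 1 completes the proof. \qed

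\subsection{Proof of Proposition \ref{prop:gen}}
Invertibility of $f=f_t$ means that $(x,u)\mapsto(f(x,u),u)$ is a diffeomorphism of $M\times U$. This is an open condition in the Whitney topology, so residual sets of systems are dense \cite{Hirsch}.

Let $\partial_e$ be the derivative in the first component of the control, and put $\beta_t^u(y):=\partial_ef(g_t(y,u),u)$. At $y=f(x,u)$, the vector $\partial_e^k\beta_t^u(y)$ is a function of the $(k+1)$-jet of $f$ at $(x,u)$. In coordinates, it equals $\partial_e^{k+1}f$ plus terms in which each derivative of $f$ contains $\partial_e$ at most $k$ times. Hence the map sending a jet to the matrix with columns $\partial_e^k\beta_t^u(y)$, $0\le k\le2n+m$, is a submersion.

The matrices of rank less than $n$ form a finite union of submanifolds of codimension at least $n+m+2$. By Thom's transversality theorem \cite{Hirsch}, for a residual set of systems these columns span $T_yM$ for all $t,y,u$. This gives (A2), because $\beta_{T-1}^{u_{T-1}}$ is one of the fields $b_j^\bu$. It also gives (A1): if $f(x,\cdot)$ were flat at $\bar u$, then $u\mapsto\beta_t^u(f(x,\bar u))$ would vanish to infinite order at $\bar u$.

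Now let $M$ be compact and $d\ge2$. Condition (A3) is open. Compose $f_t(\cdot,u)$ with the flow of a small vector field for time $a(u)$, where $a\in C_c^\infty(U)$ equals a chosen component of $u$ near $0$. This leaves $f_t(\cdot,0)$ unchanged. It makes an arbitrary small change in one field $b_j^0$ and no change in the others. By Lobry's theorem \cite{Lobry}, bracket-generating pairs of vector fields are dense. Perturbing $b_1^0$ and $b_2^0$ therefore shows that (A3) is dense. \qed

\begin{thebibliography}{99}

\bibitem{AC} A. A. Agrachev and M. Caponigro, Controllability on the group of diffeomorphisms, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire {\bf 26} (2009), 2503--2509.

\bibitem{AL} A. Agrachev and P. Lee, Optimal transportation under nonholonomic constraints, Trans. Amer. Math. Soc. {\bf 361} (2009), 6019--6047.

\bibitem{Bakolas} E. Bakolas, Finite-horizon covariance control for discrete-time stochastic linear systems subject to input constraints, Automatica {\bf 91} (2018), 61--68.

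\bibitem{BS} M. Beiglb\"ock and W. Schachermayer, Duality for Borel measurable cost functions, Trans. Amer. Math. Soc. {\bf 363} (2011), 4203--4224.

\bibitem{Bonnotte} N. Bonnotte, From Knothe's rearrangement to Brenier's optimal transport map, SIAM J. Math. Anal. {\bf 45} (2013), 64--87.

\bibitem{CNSW} M. Christ, A. Nagel, E. M. Stein and S. Wainger, Singular and maximal Radon transforms: analysis and geometry, Ann. of Math. {\bf 150} (1999), 489--577.

\bibitem{deBadyn} M. H. de Badyn et al., Discrete-time linear-quadratic regulation via optimal transport, Proc. 60th IEEE Conf. on Decision and Control, 2021, pp. 3060--3065.

\bibitem{DG} A. Dom\'inguez Corella and D. Gonz\'alez-S\'anchez, A first-order condition for discrete-time distribution steering, arXiv:2508.21026, 2025.

\bibitem{EGB} K. Elamvazhuthi, P. Grover and S. Berman, Optimal transport over deterministic discrete-time nonlinear systems using stochastic feedback laws, IEEE Control Syst. Lett. {\bf 3} (2019), 168--173.

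\bibitem{FR} A. Figalli and L. Rifford, Mass transportation on sub-Riemannian manifolds, Geom. Funct. Anal. {\bf 20} (2010), 124--159.

\bibitem{Hamilton} R. S. Hamilton, The inverse function theorem of Nash and Moser, Bull. Amer. Math. Soc. {\bf 7} (1982), 65--222.

\bibitem{Hirsch} M. W. Hirsch, {\it Differential topology}, Graduate Texts in Mathematics, vol. 33, Springer, New York, 1976.

\bibitem{Hormander} L. H\"ormander, Hypoelliptic second order differential equations, Acta Math. {\bf 119} (1967), 147--171.

\bibitem{IK} K. Ito and K. Kashima, Control realization of Schr\"odinger bridges over discrete-time nonlinear systems via maximum-entropy distribution steering, arXiv:2610.17965, 2026.

\bibitem{JS} B. Jakubczyk and E. D. Sontag, Controllability of nonlinear discrete-time systems: a Lie-algebraic approach, SIAM J. Control Optim. {\bf 28} (1990), 1--33.

\bibitem{KL} B. Khesin and P. Lee, A nonholonomic Moser theorem and optimal transport, J. Symplectic Geom. {\bf 7} (2009), 381--414.

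\bibitem{Kohn} J. J. Kohn, Pseudo-differential operators and hypoellipticity, Proc. Sympos. Pure Math. {\bf 23} (1973), 61--69.

\bibitem{Laczkovich} M. Laczkovich, Closed sets without measurable matching, Proc. Amer. Math. Soc. {\bf 103} (1988), 894--896.

\bibitem{Lobry} C. Lobry, Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs, Czechoslovak Math. J. {\bf 22} (1972), 230--237.

\bibitem{Pratelli} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 43} (2007), 1--13.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. {\bf 36} (1965), 423--439.

\bibitem{Terpin} A. Terpin, N. Lanzetti and F. D\"orfler, Dynamic programming in probability spaces via optimal transport, SIAM J. Control Optim. {\bf 62} (2024), 1183--1206.

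\end{thebibliography}
\end{document}
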